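# Securing Convex-Corridor Driving against Poisoned Policies via Digital Twins: The Exact Threshold $K>2^nf$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust federated reinforcement learning (FRL) for vehicles aims to prevent collisions, but its guarantees usually concern gradients, expected returns or single actions. We prove a closed-loop guarantee. A vehicle holds $K$ black-box policies, up to $f$ of them poisoned or backdoored, and each policy drives its own digital twin. We assume continuous-time integrator-chain dynamics with $n$ state variables and a convex, time-varying free space for the position. A causal rule with bounded actuation can keep the vehicle collision-free whenever the benign twins are collision-free **if and only if $K>2^nf$**. Above this threshold, the guarantee holds for all time and needs no safety margin. The command range must be enlarged by only an $O_n(f/K)$ fraction. For acceleration-controlled car following the threshold is $K>4f$, and we give an explicit rule that attains it up to an arbitrarily small position tolerance. The general rule is non-constructive. It comes from a causal version of the Fefferman–Israel–Luli finiteness principle, which we prove with the optimal finiteness number.

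## I. Introduction

FRL lets a fleet learn to drive from shared experience, and it lets compromised vehicles influence the result. Zhang et al. [1] study this threat in highway longitudinal control. Their defense, SecApp, combines gradient filtering with digital twins. They judge it by its no-collision rate under poisoning and backdoor attacks, while their theorem bounds an expected squared gradient norm.

Other analyses establish stationarity or near-optimality in the training environment [2]–[5]. Ensemble defenses certify the action at a given state [6]. These results leave a basic question open. *If most of the trained policies would avoid a collision, can the vehicle avoid it without knowing which policies those are?*

**Main Contribution:** We answer this question exactly for integrator-chain vehicles in convex free space. Our method, TwinHull, gives each policy a virtual copy of the vehicle and keeps the real vehicle in the convex hull of the benign copies. Choosing such a point in $\mathbb R^d$ at one instant requires $K>(d+1)f$ [7]. Following such points with bounded actuation and no knowledge of the future requires more: each state variable doubles the redundancy.

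| Vehicle model | State dimension $n$ | Necessary and sufficient |
|---|---|---|
| One lane, speed control | 1 | $K>2f$ |
| One lane, acceleration control (an ego vehicle of [1]) | 2 | $K>4f$ |
| One lane, jerk control | 3 | $K>8f$ |
| Plane, acceleration control | 4 | $K>16f$ |

**Theory Achievement:** The upper bound follows from a Helly-type theorem for causal control. If every $2^n$ members of a family of convex position constraints can be met by a nonanticipating controller, then all of them can be met at once, with a constant factor more actuation. Smooth-selection theorems of this kind were known when the whole future is given [8], [9], and for first-order motion [10]. We treat the causal problem at every order and show that $2^n$ is optimal.

Within this model, we prove the following results.

- The threshold is $K>2^nf$. At or below it, even randomized rules collide with probability at least $2^{-n}$ (Theorem 1).
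- A causal finiteness principle holds with finiteness number $2^n$ (Theorem 2).
- Longitudinal control admits an explicit trimmed-mean rule with any positive tolerance. Exact safety requires some extra actuation (Theorem 3).
- In non-reactive traffic, $2^{n+1}f+1$ policies keep the collision probability within a factor $2^{n+1}$ of the bound for clean policies, at every horizon (Corollary 1).

**Notations:** We write $[K]=\{1,\dots,K\}$, and $g^{(i)}$ is the $i$-th time derivative of $g$. Bounds on top derivatives hold almost everywhere. Distances between commands use the $\ell_\infty$ norm.

## II. Motivation and Observation

***Observation 1. Training guarantees do not exclude backdoors.*** A trigger that never occurs in training affects neither the objective nor its gradient. A standard remedy trains $K$ policies on disjoint groups of agents [6], [11]. Then $f$ attackers spoil at most $f$ policies, and the remaining problem is to combine the policies on the road.

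***Observation 2. Voting on actions is unsafe for every $K$, even with one attacker.*** Let $\ddot y=u$, start from rest at the origin, and fix a hidden sign $\varsigma$. Policy $k$ commands $k/K$ until time 1. If its speed is then $k/K$, it commands $\varsigma$ from that time on. Otherwise it commands 0. Each policy driving alone satisfies $\varsigma y(4)\ge1$, and we take this as the only safety constraint.

Consider a deterministic rule that shows the policies only the real vehicle's history. At time 1 it matches at most one of the $K$ speeds. The attacker poisons that policy so that it too commands 0 afterwards. The rule learns nothing about $\varsigma$ before time 4, so it collides for one of the two signs. Twins prevent this by letting every policy stay on its own trajectory.

***Observation 3. The median twin is safe but cannot be followed.*** In one lane with $K>2f$, the median of the twin positions lies between two benign twins. Its velocity can jump when twins cross, which would require infinite acceleration. The vehicle must prepare for a crossing before it knows how the twins will arrive.

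## III. Problem Statement and System Architecture

**Vehicle and twins:** The position $y(t)\in\mathbb R^d$ obeys
$$y_j^{(r_j)}=u_j+w_j\quad(j\in[d],\ r_j\ge1),\qquad n=r_1+\dots+r_d, \tag{1}$$
where $u$ is the command and $w$ is a locally bounded disturbance. Twin $k$ has position $y^k$. It obeys (1) with the same initial state and disturbance, and with the command $u^k$ of policy $k$. That policy sees the state of its own twin and the sensed traffic.

Twin commands are measurable and are clipped to a compact convex set $U$ with nonempty interior and diameter $D$. The offset $y^k-y$ is obtained by integrating $u^k-u$, so $w$ need not be known. We write $\bar y$ and $\bar u$ for averages over all $K$ twins.

**Threat model:** At most $f$ policies are malicious, where $1\le f<K$. The free space at time $t$ is an arbitrary convex set $Z(t)$, such as the interval between a follower and a leader. A collision occurs when $y(t)\notin Z(t)$.

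**Attacker's knowledge:** The attacker knows the rule, the benign policies and the future traffic. Malicious policies may issue any commands in $U$.

**Defender's knowledge and goal:** A *rule* determines $u$ on $[0,t]$ from observations on $[0,t]$. It is *$f$-safe* if, at all times and for all twin commands, every convex set containing at least $K-f$ twin positions also contains $y(t)$. An $f$-safe vehicle is therefore collision-free whenever the benign twins are.

The *reserve* of a rule is the supremum of $\operatorname{dist}(u(t),U)$ over all runs. We seek an $f$-safe rule with finite, and preferably small, reserve.

## IV. TwinHull Solution

Each possible history and each suspected set of $f$ policies imposes one convex constraint: the vehicle must lie in the hull of the other twins. Any $2^n$ constraints suspect at most $2^nf$ policies. If $K>2^nf$, the average of the unsuspected twins meets all of them and is causal. TwinHull combines these partial solutions through Theorem 2.

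For longitudinal control ($d=1$, $r_1=2$), the rule can be made explicit. Let $m=K-4f\ge1$. For $z\in\mathbb R^K$ and $i\in\{1,2,3\}$, let $\mathrm{TM}_i(z)$ be the mean of the $m$ entries left after deleting the $if$ largest and the $(4-i)f$ smallest.

> **Algorithm 1. Longitudinal TwinHull.**
> **Input:** a tolerance $\varepsilon>0$. Set $\Delta=D\min\{1,4f/m\}$. At each time:
>
> 1. Read the twin positions $p_k$ and speeds $v_k$.
> 2. Set $v^*=\mathrm{TM}_2(v)$ and $z_k(\tau)=p_k+(v_k-v^*)\tau$.
> 3. Compute
> $$h=\min_{\tau\in\mathbb R}\big[\mathrm{TM}_1(z(\tau))+\tfrac{\Delta}{2}\tau^2\big]+\varepsilon,\qquad l=\max_{\tau\in\mathbb R}\big[\mathrm{TM}_3(z(\tau))-\tfrac{\Delta}{2}\tau^2\big]-\varepsilon.$$
> 4. Accelerate so that
> $$\dot y=v^*-\sqrt{8\Delta}\;\frac{2y-h-l}{\sqrt{h-l}}.$$

**Remark:** Step 3 narrows the corridor ahead of possible crossings. Relative to $v^*$, its walls move at speed $O(\sqrt{\Delta(h-l)})$. This lets Step 4, a form of funnel control [12], use bounded acceleration however narrow the corridor becomes.

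## V. Theoretical Analysis of Robustness Guarantees

**Theorem 1 (Exact threshold).** *Consider the model of Section III.*

*(a) If $K>2^nf$, there is an $f$-safe rule with*
$$\|u(t)-\bar u(t)\|_\infty\le C_nD\,\frac fK\qquad(t\ge0),$$
*where $C_n$ depends only on $n$. The rule uses only the twin commands.*

*(b) If $K\le2^nf$, then for every $\kappa<\infty$ there are $2^n$ scenarios with the following properties. In each, at most $f$ policies are malicious and the benign twins are collision-free. Every rule with reserve at most $\kappa$ collides in at least one of them, even if it observes the free space up to the present. Every randomized rule with that reserve collides in one of them with probability at least $2^{-n}$.*

*Remark.* At $K=2^nf$, no rule has a lower worst-case collision probability than following one uniformly random policy. One more benign policy reduces that probability to zero.

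Part (a) follows from a general statement. Let $\Omega$ be any nonempty set of continuous paths $\mathbb R\to\mathbb R^q$ that vanish on $(-\infty,0]$.

- A *node* $a$ is the restriction of a path to an interval $(-\infty,t_a]$.
- A *strategy* assigns a point $y(a)\in\mathbb R^d$ to every node. It is nonanticipating by definition.
- A strategy has *effort* at most $M$ if, along every path, each $y_j^{(r_j-1)}$ exists and is $M$-Lipschitz.
- A *constraint* requires $y(a)\in S$ for one node $a$ and one closed convex set $S$. A node may carry many constraints.

**Theorem 2 (Causal finiteness principle).** *Let a family of constraints include $y(a)=0$ for every node with $t_a\le0$. Suppose that every subfamily of at most $2^n$ constraints is met by some strategy of effort at most $M>0$. Then a single strategy of effort at most $C'_nM$ meets the whole family, where $C'_n$ depends only on $n$.*

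Theorem 2 is proved in Appendix A, and Theorem 1(b) in Appendix B.

*Proof of Theorem 1(a).* Let $\Omega$ consist of all possible paths $(y^k-\bar y)_{k\in[K]}$, extended by zero to negative times. These paths depend only on the commands. For every node and every $F\subset[K]$ with $|F|=f$, require
$$\tilde y\in\operatorname{conv}\{y^k-\bar y:k\notin F\}.$$

Given at most $2^n$ constraints, let $G$ be the union of their sets $F$. Then $|G|\le2^nf<K$, and the mean of $y^k-\bar y$ over $k\notin G$ meets these constraints. Its top derivative is $|G|/K$ times the difference between the mean commands outside and inside $G$. Its effort is therefore at most $2^nDf/K$.

Theorem 2 gives one strategy $\tilde y$ that meets every constraint. Apply $u_j=\bar u_j+\tilde y_j^{(r_j)}$. Since $\tilde y$ vanishes for $t\le0$, the resulting position is $y=\bar y+\tilde y$. This rule is $f$-safe, with $C_n=2^nC'_n$. ∎

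The same argument and Theorem 1(b) show that $2^n$ cannot be lowered in Theorem 2.

**Theorem 3 (Longitudinal control).** *Let $d=1$, $r_1=2$ and $K>4f$.*

*(a) Algorithm 1 keeps $y(t)$ within $\varepsilon$ of every interval containing $K-f$ twins. Its reserve is at most $29D\min\{1,4f/(K-4f)\}$, for every $\varepsilon>0$.*

*(b) Every $f$-safe rule has reserve at least $D(f/K)^2/32$.*

The proof is in Appendix C.

**Corollary 1 (No-collision rate).** *Suppose that the traffic and disturbance are random and do not react to the ego vehicle. Let $K=2^{n+1}f+1$, with a fixed set of at most $f$ malicious policies. Suppose that each benign policy, driving alone, collides with probability at most $p$. Then the $2f$-safe rule of Theorem 1(a) is collision-free outside an event of probability at most $2^{n+1}p$.*

*Proof.* A collision requires more than $2f$ twins to be outside the free space, and at least $f+1$ of them are benign. By Markov's inequality, that many benign twins collide with probability at most $Kp/(f+1)\le2^{n+1}p$. ∎

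## VI. Computational Efficiency

Algorithm 1 evaluates each policy once per update, as action voting does. The trimmed means in Step 3 are piecewise linear in $\tau$, with breakpoints among the $O(K^2)$ crossings of $K$ lines. One sweep computes $h$ and $l$ in $O(K^2\log K)$ operations. We make no efficiency claim for the general rule of Theorem 1(a).

## VII. Related Works

**Byzantine-robust FRL.** Fan et al. [2] and Zhang et al. [1] analyze stationarity. Ganesh et al. [3] prove global convergence under Fisher non-degeneracy. Chen et al. [4] and Maity and Mitra [5] treat tabular problems. Any of these methods can be used to train the policies that TwinHull combines.

**Combining policies.** The closest defense is that of Fang, Wang and Gong [6], who combine group policies by voting or by a geometric median of actions. Observation 2 shows why a certificate for each action does not imply closed-loop safety. Consensus sampling [13] combines generative models and may abstain, which a moving vehicle cannot do. Evaluating controllers on simulated copies that share the real disturbance is familiar from online control [14]. Our hull condition is the validity requirement of Byzantine vector agreement [7].

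**Smooth selection.** Fefferman, Israel and Luli [8] proved the finiteness principle for smooth selection on Euclidean domains. Jiang, Luli and O'Neill [9] reduced its finiteness number to two raised to the dimension of the jet space. Applied to time, these theorems produce trajectories that depend on future constraints. Fefferman and Shvartsman [10] proved the sharp principle for Lipschitz selection on metric spaces, which implies Theorem 1(a) when every $r_j=1$.

Our proof adapts the refinement and label induction of [8] to a tree of histories. Its use of transversality is related to [15], and Lemma 1 uses the clustering idea of [16], [17]. The argument below is self-contained apart from classical results such as the theorems of Helly and Tychonoff.

## VIII. Conclusion

For integrator-chain vehicles in convex free space, twins transfer the collision avoidance of the benign policies to the real vehicle under any poisoning or backdoor attack on $f$ policies. With bounded actuation, this is possible exactly when $K>2^nf$.

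## Appendix A. Proof of Theorem 2

We prove three lemmas and then the theorem. By scaling, assume that any $2^n$ constraints can be met with effort 1. Constants $C$ depend only on $n$ unless stated otherwise.

Two nodes have a last common ancestor $a\wedge b$, and $\rho(a,b)=t_a+t_b-2t_{a\wedge b}$ is the tree metric. Let $\mathcal P$ be the $n$-dimensional space of polynomial maps $Q$ with $\deg Q_j<r_j$. Its elements are strategies of effort 0. Let $J_ay\in\mathcal P$ be the Taylor polynomial of $y$ at $a$, which is determined by the past.

Put $\mathcal I=\{(j,i):0\le i<r_j\}$, and give $(j,i)$ the *weight* $r_j-i$. The *coordinates of $Q$ at $(a,\delta)$* are
$$\delta^{\,i-r_j}\,Q_j^{(i)}(t_a)/i!,\qquad (j,i)\in\mathcal I,$$
and $|Q|_{a,\delta}$ is their Euclidean norm. We use three elementary facts.

- The norm increases as $\delta$ decreases.
- The norms at $(a,\delta)$ and $(b,\delta')$ are comparable when $\delta'\asymp\delta$ and $|t_a-t_b|=O(\delta)$.
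- If $|t_a-t_b|\le\delta$, the change of coordinates from $(a,\delta)$ to $(b,\delta)$ is $I+O(|t_a-t_b|/\delta)$.

Along a path,
$$\frac{d}{ds}(J_sy)_j(t)=y_j^{(r_j)}(s)\,\frac{(t-s)^{r_j-1}}{(r_j-1)!}. \tag{2}$$
Integrating from $a$ to $b$ through $a\wedge b$ gives, for effort at most $M$,
$$|J_ay-J_by|_{b,\delta}\le CM\rho(a,b)/\delta\qquad\text{if }\rho(a,b)\le\delta. \tag{3}$$

For a smooth $\psi$ supported in $(-1,1)$, define a *bump* $\psi_{a,\delta}$ as follows. It equals $\psi((t_b-t_a)/\delta)$ if $b$ descends from the ancestor of $a$ at time $t_a-\delta$, and it equals 0 otherwise. Along each path it is either $\psi((t-t_a)/\delta)$ or identically zero. It vanishes at distance more than $3\delta$ from $a$.

**Lemma 1 (Boundedly many constraints).** *Any $N$ constraints can be met with effort at most $B_N$, where $B_N\ge1$ depends only on $N$ and $n$.*

*Proof.* We use induction on $N>2^n$. Measure distances between constraints by their nodes. Any set $G$ of between 2 and $N$ constraints splits into two nonempty parts at distance at least $\operatorname{diam}(G)/N$. Indeed, the graph joining pairs strictly closer than this is disconnected.

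Split the given set, keep a largest part, and repeat. Since $N>2^n$, we can split $n+1$ times. This yields discarded parts $E_1,\dots,E_{n+1}$ and a final part $E_{n+2}$. Fix a node $a$ of $E_{n+2}$. If $b$ and $c$ belong to different parts, then $a,b,c$ all lay in the set whose split separated $b$ from $c$. Hence
$$\rho(b,c)\ge\max\{\rho(a,b),\rho(a,c)\}/N. \tag{4}$$

Consider the $n+2$ convex sets $\{J_ay:y\text{ meets }E_i\text{ with effort at most }B_{N-1}\}$. Any $n+1$ of them intersect, by induction. Helly's theorem gives $P\in\mathcal P$ and strategies $y^{[i]}$ that meet $E_i$, have effort at most $B_{N-1}$, and satisfy $J_ay^{[i]}=P$.

For each constraint node $b\ne a$, take a bump $\beta_b$ at $b$ of scale $\rho(a,b)/(10N)$ with $\beta_b(b)=1$. By (4), bumps from different parts have disjoint supports. Set
$$\phi_i=1-\prod_{b\in E_i,\ b\ne a}(1-\beta_b),\qquad y=P+\sum_i\phi_i\,(y^{[i]}-P).$$
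Then $y=y^{[i]}$ at the nodes of $E_i$. At a node $c$, we have $\phi_i^{(k)}=O_N(\rho(a,c)^{-k})$. By (3), we also have $(y^{[i]}-P)_j^{(k)}=O(B_{N-1}\rho(a,c)^{r_j-k})$ for $k\le r_j$. Leibniz's rule bounds the effort of $y$ in terms of $N$ and $n$. ∎

Now fix a **finite** subfamily $\mathcal E$ of the constraints. No constant below depends on $\mathcal E$. Let $\Gamma_\ell(a,M)$ be the set of $P\in\mathcal P$ with the following property: every set of at most $(n+1)^\ell$ constraints of $\mathcal E$ is met by a strategy of effort at most $M$ with $J_ay=P$.

These sets are convex. They decrease in $\ell$ and increase in $M$. Each of their elements meets all constraints of $\mathcal E$ located at $a$. By Lemma 1 and Helly's theorem,
$$\Gamma_\ell\big(a,B_{(n+1)^{\ell+1}}\big)\ne\emptyset. \tag{5}$$

In the coordinates at $(a,\delta)$, let $\mathsf S$ move coordinate $(j,i)$ to $(j,i+1)$ and discard the coordinates of weight 1. Equivalently, $\mathsf SQ=J_a\big(\frac{t-t_a}{\delta}Q\big)$.

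**Lemma 2 (Transport and shift).** *Let $M\ge1$.*

*(a) If $P\in\Gamma_{\ell+1}(a,M)$ and $\rho(a,b)\le\delta$, then some $P'\in\Gamma_\ell(b,M)$ has $|P'-P|_{b,\delta}\le CM\rho(a,b)/\delta$.*

*(b) If $P\pm Q\in\Gamma_\ell(a,M)$ and $|Q|_{a,\delta}\le1$, then $P\pm\mathsf SQ\in\Gamma_\ell(a,CM)$.*

*Proof.* (a) For each $E\subset\mathcal E$ with $|E|\le(n+1)^\ell$, consider the convex set of all $J_by$, where $y$ meets $E$ with effort at most $M$ and $J_ay=P$. Any $n+1$ of these sets intersect. Apply Helly's theorem and (3).

(b) Given such an $E$, let $y^\pm$ be witnesses for $P\pm Q$. Take $|\psi|\le1$ with $\psi(s)=s$ near 0. The strategies
$$\tfrac12(y^++y^-)\pm\tfrac12\psi_{a,\delta}\,(y^+-y^-)$$
are pointwise convex combinations of $y^+$ and $y^-$, so they meet $E$. Their Taylor polynomials at $a$ are $P\pm\mathsf SQ$. On the support of the bump, (3) gives $(y^+-y^-)_j^{(k)}=O(M\delta^{r_j-k})$. By Leibniz's rule, their effort is at most $CM$. ∎

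A *label* is a set $A\subset\mathcal I$, and $W(A)$ is its total weight. It is *closed* if $(j,i)\in A$ implies $(j,i+1)\in A$ whenever $i+1<r_j$. We rank labels first by size, then by weight, and then by placing closed labels above the others.

Fix a node and a scale, and let $\Pi_A$ be the projection onto the coordinates in $A$. For a subspace $L$ of dimension $|A|$, let $\mu_A(L)$ be the absolute value of the $A$-minor of an orthonormal basis of $L$. We set $\mu_\emptyset=1$. These minors have three properties.

- **(M1)** We have $\mu_A(L)\le1$ and $|\Pi_AQ|\ge\mu_A(L)|Q|$ on $L$, because all singular values of $\Pi_A|_L$ are at most 1.
- **(M2)** The largest minor is at least $2^{-n}$, by the Cauchy–Binet formula.
- **(M3)** Changing the scale from $\delta$ to $\sigma$ multiplies each $\mu_A(L)$ by $(\delta/\sigma)^{W(A)}$, up to a factor common to all labels.

An *$(A,\ell,M)$-frame at $(a,\delta)$ with center $P$* is a subspace $L$ of dimension $|A|$ such that
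$$\mu_A(L)\ge1/M,\qquad P+\{Q\in L:|Q|_{a,\delta}\le1/M\}\subset\Gamma_\ell(a,M).$$

**Lemma 3 (Local strategies).** *Each label $A$ has a level $\ell_A$ with the following property. For every $M\ge1$ there are $\eta\in(0,1]$ and $C$, depending only on $M$ and $n$, such that the following holds. Given an $(A,\ell_A,M)$-frame at $(a,\delta)$ with center $P$, there is a strategy on the descendants of $a$ up to time $t_a+\eta\delta$ that meets all constraints of $\mathcal E$ there and satisfies*
$$|(y-P)_j^{(i)}|\le C\delta^{r_j-i}\qquad(0\le i\le r_j). \tag{6}$$

*Proof.* We use downward induction on rank. Let $\ell=\ell_A$ exceed the largest level of a higher-ranked label by 2, with $\ell=2$ for the top label. In this proof constants may depend on $M$. Let $L$ be the given frame and $k=|A|$.

**Case 1: $A$ is not closed.** First consider an $\mathsf S$-invariant $k$-dimensional subspace $L'$ with $\mu_A(L')>0$. Order $\mathcal I$ by decreasing weight, breaking ties by $j$. Let $B$ be the set of leading indices of nonzero elements of $L'$. This is the greedy pivot set, so $\mu_B(L')>0$ and $W(B)\ge W(A)$. It is closed, because $\mathsf S$ preserves the order of the indices that it does not discard.

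It follows that the continuous function
$$\max_{Q\in L',\,|Q|\le1}\operatorname{dist}(\mathsf SQ,L')+\max\{\mu_B(L'):B\text{ closed},\ |B|=k,\ W(B)\ge W(A)\}$$
is positive on the compact set of all subspaces with $\mu_A(L')\ge1/M$. An empty maximum counts as 0. The function is thus at least $2\theta$ for a constant $\theta\in(0,1]$. Evaluate it at $L$.

If the second term is at least $\theta$, then $L$ is a frame for a higher-ranked label, with a larger constant. Otherwise some $Q\in L$ with $|Q|\le1$ has $\operatorname{dist}(\mathsf SQ,L)\ge\theta$. Lemma 2(b) gives $P\pm\mathsf SQ/M\in\Gamma_\ell(a,CM)$. By convexity, this set contains the ball of radius $\theta/(3M)$ about $P$ in the directions $L+\mathbb R\,\mathsf SQ$. By (M2), this gives a frame for a label of size $k+1$. In both cases the induction hypothesis applies with the same center and scale.

**Case 2: $A$ is closed.** The space $V=\ker\Pi_A$ is now defined by degree bounds on the components. It is therefore the same at all nodes and scales.

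*Step 1: Moving the frame.* Let $\mathcal N=\{b:\rho(a,b)\le\eta\delta\}$. Take a regular simplex in $P+L$ with center $P$ and circumradius $1/M$, or the single point $P$ if $k=0$. Transport its vertices to $b\in\mathcal N$ by Lemma 2(a). The coordinates of their offsets from $P$ change by $O(\eta)$.

The original simplex contains the ball of radius $1/(nM)$ about $P$ in $P+L$. By (M1), it is uniformly transversal to $V$. For small enough $\eta$, the new simplex therefore gives an $(A,\ell-1,M_1)$-frame $L_b$ at $(b,\delta)$, with $M_1=2nM$. Its center $P_b$ can be chosen so that
$$P_b-P\in V,\qquad |P_b-P|_{b,\delta}\le1. \tag{7}$$

*Step 2: A dichotomy.* Put $\mu_0=2^{-n}/M_1$. For $c\in\mathcal N$ and $0<\sigma\le\delta$, call $(c,\sigma)$ *rich* if one of the following holds in the coordinates at $(c,\sigma)$.

- **(R1)** The largest minor of $L_c$ is attained by a label of weight greater than $W(A)$.
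- **(R2)** The set $\Gamma_{\ell-2}(c,M_1)$ contains a $(k+1)$-dimensional half-ball with center $P_c$ and radius $\mu_0/(9M_1)$.

Richness persists when $\sigma$ decreases, by (M3) and because balls shrink. A rich pair has a frame at $(c,\sigma)$ for a higher-ranked label, at level $\ell-2$, with a bounded constant and a center within distance 1 of $P_c$. Under (R1), use $L_c$ and (M2). Under (R2), use a ball inside the half-ball and (M2).

We claim that if $(c,\sigma)$ is not rich, then
$$|P_b-P_c|_{c,\sigma}\le C\qquad\text{for all }b\in\mathcal N\text{ with }\rho(b,c)\le\sigma. \tag{8}$$

Since (R1) fails, a label $B$ with the largest minor has $W(B)\le W(A)$. By (M3), the ratio $\mu_A/\mu_B$ at scale $\sigma$ is at least its value at scale $\delta$, which is at least $1/M_1$. Thus $\mu_A(L_c)\ge\mu_0$.

Transport $P_b$ to $P'\in\Gamma_{\ell-2}(c,M_1)$, so that $|P'-P_b|\le C_0$ for a constant $C_0$. Put $X=P'-P_c$. Since $P_b-P_c\in V$, we have $|\Pi_AX|\le C_0$.

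Suppose that $|X|>\max\{1,2C_0/\mu_0\}$, and put $\hat X=X/|X|$ and $e=\operatorname{dist}(\hat X,L_c)$. Property (M1) gives $\mu_0(1-e)\le\mu_0/2+e$, so $e\ge\mu_0/4$. The convex set $\Gamma_{\ell-2}(c,M_1)-P_c$ contains $\hat X$ and the ball of radius $1/M_1$ in $L_c$. If $x=Q+t\hat X$ with $Q\in L_c$ and $t\ge0$, then
$$t+M_1|Q|\le 4|x|/\mu_0+5M_1|x|/\mu_0\le9M_1|x|/\mu_0.$$
Hence (R2) holds, a contradiction. So $|X|$ is bounded, which proves (8).

*Step 3: Local time scales.* Let $\sigma^*(c)$ be the supremum of the rich scales at $c$, or 0 if there are none. Choose $\delta_0\in(0,\delta]$ smaller than half of every distance between distinct nodes of $\mathcal E$. On $\mathcal N$ define
$$s(b)=\max\Big\{\delta_0,\ \inf_{c\in\mathcal N}\big(\sigma^*(c)+\rho(b,c)\big)\Big\}.$$
This function is 1-Lipschitz and at most $\delta$. Moreover,
$$|P_b-P_{b'}|_{b,s(b)}\le C\qquad\text{if }b,b'\in\mathcal N\text{ and }\rho(b,b')\le s(b). \tag{9}$$
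If $3s(b)>\delta$, this follows from (7). Otherwise choose $c$ with $\sigma^*(c)+\rho(b,c)<2s(b)$. Then $(c,3s(b))$ is not rich, and (8) applies to both $b$ and $b'$.

There is a constant $\nu\in(0,1/3]$ such that every $b\in\mathcal N$ has a strategy $y_b$ on its descendants up to time $t_b+3\nu s(b)$. This strategy meets the constraints there and satisfies
$$|(y_b-P_b)_j^{(i)}|\le Cs(b)^{r_j-i}\qquad(0\le i\le r_j). \tag{10}$$
To construct it, distinguish two cases.

- If $s(b)>\delta_0$, then $s(b)\le\sigma^*(b)$. So $(b,s(b)/2)$ is rich, and the induction hypothesis applies.
- If $s(b)=\delta_0$, at most one node of $\mathcal E$ lies within $\delta_0$ of $b$. Let $y_b$ be the polynomial obtained by transporting $P_b$ to that node. If there is no such node, take $y_b=P_b$.

For the top label no pair is rich, so only the second case occurs. This starts the induction.

*Step 4: Causal gluing.* Along a path, put $b_0=a$, and let $b_{m+1}$ be the node at time $t_{b_m}+\nu s(b_m)$. Stop at time $t_a+\eta\delta$. Consecutive values of $s$ have ratio in $[2/3,4/3]$, so $y_{b_m}$ is defined on the two intervals that follow $b_m$.

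Use $y_{b_0}$ on the first interval. Between $b_m$ and $b_{m+1}$, use
$$y=(1-\chi)\,y_{b_{m-1}}+\chi\,y_{b_m}.$$
Here $\chi\in[0,1]$ is a fixed smooth ramp rescaled to the interval, equal to 0 near its start and to 1 near its end. Every choice depends only on nodes already reached, so $y$ is a strategy. Convexity preserves the constraints. By (9), (10) and Leibniz's rule, $|(y-P_{b_m})_j^{(i)}|\le Cs(b_m)^{r_j-i}$ on this interval. Together with (7) and $s\le\delta$, this gives (6). ∎

*Proof of Theorem 2.* Take a node $a$ at a negative time before all nodes of $\mathcal E$. By (5), $\Gamma_{\ell_\emptyset}(a,M)$ contains some $P$, with $M$ depending only on $n$. The zero subspace is then a frame for the empty label at every scale. Apply Lemma 3 with $\delta$ so large that all nodes of $\mathcal E$ are covered. Extend the strategy to earlier and later times by Taylor polynomials. Thus every finite subfamily is met with effort at most a constant $C'_n$.

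The strategies of effort at most $C'_n$ that vanish at times $-1,\dots,-n$ are pointwise bounded. They are closed under pointwise limits, since the effort bound is equivalent to bounds on divided differences. By Tychonoff's theorem they form a compact set. Each constraint defines a closed subset, and these subsets have the finite intersection property. Hence they have a common element. ∎

## Appendix B. Proof of Theorem 1(b)

The attack forces the vehicle to commit to its $n$ state variables one at a time, and reveals one bit after each commitment.

*Ordering the variables.* The numbers $(n+1)^j/(r_j-i)$, for $(j,i)\in\mathcal I$, are distinct. List them as $\gamma_1>\dots>\gamma_n$, with corresponding indices $(j_m,i_m)$. Let $\mathcal F_n$ be the set of linear functionals
$$\lambda(z)=\sum_{m=1}^n z_m\,\theta_{j_m}\tau^{i_m},\qquad\theta\in\mathbb R^d,\ \tau\in[0,1].$$
Recursively, let $\mathcal F_{m-1}$ consist of the sums of two elements of $\mathcal F_m$ whose coefficients of $z_m$ are nonzero and opposite. Thus $\mathcal F_m$ consists of functionals of $z_1,\dots,z_m$, and it is closed under nonzero scaling.

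For $m\ge1$, no finite union of linear hyperplanes covers $\mathcal F_m$. For $m=n$, this holds because a product of nonzero polynomials in $(\theta,\tau)$ is nonzero. For the inductive step, fix $\lambda'\in\mathcal F_m$ with nonzero last coefficient. Projection along $\lambda'$ sends every element of $\mathcal F_m$ with nonzero last coefficient into $\mathcal F_{m-1}$. A finite cover of $\mathcal F_{m-1}$ would therefore give one of $\mathcal F_m$.

In particular, $0\in\mathcal F_0$. Decomposing it repeatedly gives functionals $\lambda_\nu\in\mathcal F_{|\nu|}$, indexed by binary words of length at most $n$, with
$$\lambda_\emptyset=0,\qquad\lambda_\nu=\lambda_{\nu0}+\lambda_{\nu1}.$$
For nonempty $\nu$, the coefficient of $z_{|\nu|}$ in $\lambda_\nu$ is nonzero. Let $(\theta^\omega,\tau_\omega)$ be the parameters of $\lambda_\omega$ for $\omega\in\{0,1\}^n$.

*An identity.* Call an array $z(\omega)\in\mathbb R^n$ *adapted* if $z_m$ depends only on $\omega_1,\dots,\omega_{m-1}$. For an adapted array, summing from the leaves upward gives
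$$\sum_{\omega\text{ extending }\nu}\lambda_\omega(z(\omega))=\lambda_\nu(z_1,\dots,z_{|\nu|}).$$
In particular,
$$\sum_\omega\lambda_\omega(z(\omega))=0. \tag{11}$$

The partial sums also determine $z_1,z_2,\dots$ in turn. So the map $z\mapsto(\lambda_\omega(z(\omega)))_\omega$ is injective on adapted arrays. These arrays form a space of dimension $2^n-1$, so the image is the whole sum-zero hyperplane. For each $\sigma\in\{0,1\}^n$, there is therefore an adapted array $z^\sigma$ with
$$\lambda_\omega(z^\sigma(\omega))=1\qquad\text{for all }\omega\ne\sigma. \tag{12}$$

*The scenarios.* Take $w=0$, and measure positions relative to the motion under a constant command in the interior of $U$. Choose
$$\beta_0>\gamma_1>\beta_1>\dots>\gamma_n>\beta_n>0.$$
For large $R$, put $\Lambda_j=R^{(n+1)^j}$ and $T_m=R^{\beta_m}$. Shift time so that the run starts at $-T_0$. Let $Q_m(t)=\Lambda_{j_m}t^{i_m}e_{j_m}$, where $e_j$ is the $j$-th unit vector. Let $\chi_m$ be a fixed smooth ramp, rescaled to rise from 0 to 1 on $[-T_{m-1},-T_{m-1}/2]$.

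Divide the policies into $2^n$ groups of size at most $f$, indexed by $\sigma$. In scenario $\omega$, the twins of group $\sigma$ follow
$$\sum_{m=1}^n\chi_m(t)\,z_m^\sigma(\omega)\,Q_m(t).$$
The top derivative of term $m$ is $O(\Lambda_{j_m}T_{m-1}^{\,i_m-r_{j_m}})$. This tends to zero because $\beta_{m-1}>\gamma_m$, so all commands lie in $U$ for large $R$. Up to time $-T_m$, the motions depend only on $\omega_1,\dots,\omega_{m-1}$.

Group $\omega$ is malicious. The free space is all of $\mathbb R^d$ except at time $\tau_\omega$, when it is the half-space
$$\sum_j\theta^\omega_j\,y_j/\Lambda_j\ge1.$$
By (12), every benign twin is collision-free.

*The collision.* Fix a deterministic rule with reserve at most $\kappa$. The vehicle's top derivatives are bounded by $D+\kappa$. Let $z_m(\omega)$ be the coefficient of $Q_m$ in its Taylor polynomial at time $-T_m$. This array is adapted.

By (2), that coefficient changes by $O(T_m^{\,r_{j_m}-i_m}/\Lambda_{j_m})$ between times $-T_m$ and $\tau_\omega$. This tends to zero because $\beta_m<\gamma_m$. Hence
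$$\sum_j\theta^\omega_j\,y_j(\tau_\omega)/\Lambda_j=\lambda_\omega(z(\omega))+o(1),$$
uniformly over such rules. By (11), some $\omega$ has $\lambda_\omega(z(\omega))\le0$. For large $R$, the vehicle collides in that scenario.

The scenarios do not depend on the rule. Conditioning on the random choices of a randomized rule therefore shows that its $2^n$ collision probabilities sum to at least 1. ∎

## Appendix C. Proof of Theorem 3

*Part (a).* The algorithm commutes with adding a common motion to the vehicle and all twins, so we may take $w=0$. Any two means of $m$ of the commands differ by at most $\Delta$.

**The corridor is nonempty.** We first show that
$$\mathrm{TM}_3(z(\tau'))\le\mathrm{TM}_1(z(\tau))\qquad\text{for all }\tau,\tau'. \tag{13}$$
The vector $q=z(\tau')-z(\tau)=(\tau'-\tau)(v-v^*)$ has $\mathrm{TM}_2(q)=0$. Remove the indices of the $f$ largest entries of $z(\tau)$ and of the $f$ smallest entries of $z(\tau')$. Among the remaining indices, let $S$ consist of the $m$ with the smallest values of $q$.

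At most $2f$ indices were removed, so the mean of $q$ over $S$ is at most $\mathrm{TM}_2(q)=0$. Therefore
$$\mathrm{TM}_3(z(\tau'))\le\operatorname{mean}_Sz(\tau')\le\operatorname{mean}_Sz(\tau)\le\mathrm{TM}_1(z(\tau)).$$
Let $\tau_h,\tau_l$ be optimizers in Step 3 and put $g=h-l$. By (13),
$$g\ge2\varepsilon+\tfrac\Delta2(\tau_h^2+\tau_l^2). \tag{14}$$

**The walls move slowly.** The functions $v^*,h,l$ are locally Lipschitz. Fix a time $t$ at which they are differentiable and $\dot v_k=u^k$ for all $k$. A trimmed mean is a continuous selection among finitely many subset means. Hence $\dot v^*$ is a mean of $m$ commands, and it lies in $U$.

At nearby times $t'$, substitute $\tau=\tau_h+t-t'$ in the formula for $h$. This gives an upper bound on $h(t')$ with equality at $t$. Each entry of $z$ then has derivative $v^*+(u^k-\dot v^*)\tau_h$, and the quadratic term has derivative $-\Delta\tau_h$. Both one-sided derivatives of the upper bound are thus within $2\Delta|\tau_h|$ of $v^*$. It follows that $|\dot h-v^*|\le2\Delta|\tau_h|$. Similarly, $|\dot l-v^*|\le2\Delta|\tau_l|$.

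Put $a=(\dot h-v^*)/\sqrt g$, $b=(\dot l-v^*)/\sqrt g$ and $c=\sqrt{8\Delta}$. By (14), $a^2+b^2\le c^2$.

**The vehicle stays inside.** Step 4 is a linear differential equation with locally Lipschitz coefficients. It is consistent with the initial position and speed. The quantity $\zeta=(2y-h-l)/g$ starts at 0 and satisfies
$$\sqrt g\,\dot\zeta=-2c\zeta-a(1+\zeta)-b(1-\zeta).$$
When $|\zeta|\ge1$, the last two terms together have absolute value at most $c\sqrt{2+2\zeta^2}\le2c|\zeta|$. Hence $|\zeta|\le1$ at all times, which means $l\le y\le h$.

Taking $\tau=0$ shows that $h-\varepsilon$ is at most the $(f+1)$-th largest twin position. Likewise, $l+\varepsilon$ is at least the $(f+1)$-th smallest. This proves the safety claim.

Finally, differentiating $\dot y=v^*-c\zeta\sqrt g$ gives
$$|\ddot y-\dot v^*|=c\,\big|2c\zeta+a(1+\zeta/2)+b(1-\zeta/2)\big|\le c^2\big(2+\sqrt{5/2}\big)<29\Delta.$$

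*Part (b).* Normalize to $U=[-1,1]$, with $w=0$ and a start from rest at the origin. Divide the twins into $G=\lceil K/f\rceil$ groups of size at most $f$. Put $L=2G-2$ and $e=1/(4L^2)$, so that $(f/K)^2/16\le e\le1/16$. Define the curve
$$Y(t)=(-1)^i\Big[\frac{(1+e)^2}{8}-\frac{(t-i(1+e))^2}{2}\Big]\quad\text{for }|t-i(1+e)|\le\frac{1+e}2,\ i\in\mathbb Z.$$
It is continuously differentiable and has $|\ddot Y|=1$. For integers $|i|\le L$,
$$(-1)^iY(i)\ge\tfrac18+\tfrac e4-\tfrac12L^2e^2=\tfrac{1+e}8.$$
Every state of $Y$ can be steered to rest at the origin, or reached from it, in time at most $|\dot Y|+2\sqrt{|Y|+\dot Y^2/2}<2$.

Assign the windows $[4s,4s+4]$, $s\ge0$, to the groups cyclically. Between two of its windows, a group follows a translate of $Y|_{[-L,L]}$, which is centered at an even integer. It uses each window to reach the start of the next translate. At every integer $i\ge4G$, at most one group is strictly inside one of its windows. An $f$-safe vehicle must therefore satisfy $(-1)^iy(i)\ge(1+e)/8$.

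Sum $(-1)^{i+1}\big(y(i+1)-2y(i)+y(i-1)\big)$ over $N$ consecutive large integers. The sum is at least $N(1+e)/2$. It also equals $\int\ddot y\,\phi$, where $\phi$ is an alternating sum of $N$ hat functions and $\|\phi\|_1=(N+1)/2$. Letting $N\to\infty$ gives $\|\ddot y\|_\infty\ge1+e$. Undoing the normalization, the reserve is at least $De/2\ge D(f/K)^2/32$. ∎

## Appendix D. Limitation and Future Works

The results assume continuous-time control, exact state measurement and convex free space. They do not cover a choice between passing an obstacle on the left or on the right. In reactive traffic, the benign twins must be safe against the traffic that actually occurs.

Only position constraints transfer exactly. Suppose resting twins move one at a time to a new location. A vehicle whose speed must stay in the range of every $K-f$ twins can then never move, and it ends outside their hull.

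The scenarios of Theorem 1(b) spread the twins widely. With a bounded spread and a fixed safety margin, fewer policies may suffice. The constant $C_n$ is not explicit, and the constant 29 is large for small ensembles. For longitudinal control, the optimal reserve lies between the orders $(f/K)^2$ and $f/K$, and its exact order remains open. We report no experiments.
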